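# An Iterated-Logarithm Limit on What Globally Convergent Mean-Field Policy Gradient Can Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much mean-field softmax policy gradient can learn if its parameter regularization must give global convergence in every Markov decision process (MDP) with rewards bounded by one. Fix a discount $\gamma\in(0,1)$, a bound on the features and a non-degenerate reference policy. Let $\sigma\le 1/2$ be the parameter noise and $\tau\le1$ the weight of the policy entropy. Suppose that $\tau\ln(1/\sigma)$ is small and, if $\tau>0$, that the untrained policy is the reference policy. We prove that, for all features and priors, there are at most $\log^*(1/\sigma)+O(1)$ states at which the method solves every bandit problem to a fixed small accuracy. For two actions we construct a prior that attains this bound up to the additive constant, and we show that any finite number of states becomes possible once $\tau\ln(1/\sigma)$ is large. In the first regime, and for rewards in $[0,1]$, training moves the policy by $O(\sqrt{1-\gamma})$ at all but $\log^*(1/\sigma)+O(1)$ states. The order $\sqrt{1-\gamma}$ is optimal.

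## 1. Introduction

### 1.1. Overview

For a softmax policy given by a wide one-hidden-layer network, the value is a non-concave function of the parameter distribution $\nu$. Leahy et al. (2022) recover global convergence by maximizing
$$J^{\tau,\sigma}(\nu)=V^{\pi_\nu}_\tau(\rho)-\tfrac{\sigma^2}{2}\mathrm{KL}(\nu|e^{-U}).$$
Above a threshold on $\sigma$, the Wasserstein gradient flow converges exponentially to the unique maximizer. The threshold does not involve the transition kernel or the initial distribution. This matters because a learner knows neither. In their presentation of the work, the authors propose to weaken the regularization by means of a Łojasiewicz inequality.

We ask how far any guarantee of this kind can go when the features, the prior and $\sigma$ are all chosen as well as possible. We measure learning by a modest task: solving the bandit problems in which the process stays at one given state.

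The answer depends on $\tau\ln(1/\sigma)$. Take two actions, a fixed discount, bounded features and a uniform untrained policy. If $\tau\ln(1/\sigma)$ is small, a method that converges in every MDP can solve bandits at $n$ states only if $1/\sigma$ is a tower of exponentials of height $n-O(1)$. Height $n+O(1)$ suffices. If $\tau\ln(1/\sigma)$ is large, there is no limit on $n$.

### 1.2. Literature Review

For convex losses, mean-field Langevin dynamics converges at every positive noise level (Hu et al., 2021; Chizat, 2022; Nitanda et al., 2022). For MDPs, Agazzi & Lu (2021) show that full-support limits of the noiseless flow are optimal when the features are rich enough. The closest successor of Leahy et al. (2022) is Lascu & Majka (2025). They obtain a unique maximizer, and convergence of the Best Response flow, for a wider class of priors, again under strong regularization. Our bounds also apply to that guarantee (Remark 2.8).

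Other positive results have no parameter entropy. They use tabular structure with an exploring initial distribution (Agarwal et al., 2021; Mei et al., 2020), or realizability of all action-value functions (Chen et al., 2026). Li et al. (2021) bound the running time of tabular softmax policy gradient from below. We are not aware of an earlier bound that holds over all features and priors and allows unlimited time.

Several of our ingredients are known. The value is linear in the occupancy measure, and the policy entropy is concave in it (Neu et al., 2017). The principle that continuous selection of optimizers forces convexity comes from the theory of Chebyshev sets (Klee, 1961). Lemma A.3 adapts it using the fixed-point argument of Hartman & Stampacchia (1966). Lemma A.8 uses the proximal Gibbs measure of Chizat (2022) and Nitanda et al. (2022). The martingale estimates for scores are standard; see Yuan et al. (2022).

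### 1.3. Heuristic Derivation of the Tower

This subsection is motivation only. Suppose an action at a state $s$ pays $\lambda$, and let $a(\lambda)$ be the probability that the regularized optimum gives it. Suppose the policy at another state $s'$ can be changed substantially at cost $\lambda/\Phi$. Place $s'$ before $s$, so that the action at $s'$ decides whether the effective payoff is $\lambda$ or $2\lambda$.

The optimal value is convex in $\lambda$. The two extreme choices at $s'$ therefore beat the intermediate ones by about $\lambda(a(2\lambda)-a(\lambda))$. Global convergence requires the optimizer to pass continuously between the extremes, so this gain cannot exceed $\lambda/\Phi$. Moving $a$ by a constant then takes about $\Phi$ doublings of $\lambda$.

A cost ratio $\Phi$ at $s'$ thus forces a cost ratio $e^{c\Phi}$ at $s$, and $n$ states force a tower. Pinsker's inequality caps the ratio at about $\sigma^{-2}$. Policy entropy adds about $\tau\lambda$ to the cost at $s'$, which stops the recursion at $\Phi\approx1/\tau$.

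### 1.4. Outline of the Paper

The main results, stated with their assumptions in Section 2, are:

1. Theorem 2.3, the iterated-logarithm bound;
2. Theorem 2.4 and Corollary 2.5, which show that the bound and its range of $\tau$ are sharp;
3. Theorem 2.6 and Proposition 2.7, which determine how far the policy can move.

Section 3 discusses limitations. All proofs are in Appendix A.

### 1.5. Notation and Definitions

Set $\mathrm{tow}(0)=1$, $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$ and $\log^*x=\min\{n:\mathrm{tow}(n)\ge x\}$. We write $\mathrm{TV}(p,q)=\sup_D|p(D)-q(D)|$, and $\mathcal I(\nu|\nu')=\int|\nabla\ln\frac{d\nu}{d\nu'}|^2d\nu$ for the relative Fisher information. The coordinatewise product of vectors is $u\odot g$, and $\mathbb B_T=[-T,T]^n$.

## 2. Formulation and the Statement of the Main Results

### 2.1. Environments and Designs

Let $S$ and $A$ be Polish spaces, $\mu\in\mathcal P(A)$, $\gamma\in(0,1)$ and $\tau\ge0$. An *environment* consists of a transition kernel $P$, a measurable reward with $|r|\le1$, and an initial law $\rho$. Its value is
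$$V_\tau^\pi(\rho)=\mathbb E_\rho^\pi\sum_{t\ge0}\gamma^t\Big(r(s_t,a_t)-\tau\ln\frac{d\pi}{d\mu}(a_t|s_t)\Big).$$

A *design* is a triple $(f,U,\sigma)$ with $\sigma>0$. The feature map $f:\mathbb R^d\times S\times A\to\mathbb R$ is measurable and lies in $C_b^2(\mathbb R^d)$ uniformly in $(s,a)$. The potential $U$ is strongly convex with bounded Hessian, and $\nu_0=e^{-U}$ is a probability density. The dimension $d$ is arbitrary. Put $\|f\|=\max(1,\sup|f|)$ and
$$\pi_\nu(da|s)\propto\exp\Big(\int f(\theta,s,a)\,\nu(d\theta)\Big)\mu(da).$$
The design is *centred* if $\pi_{\nu_0}=\mu$. A tanh network on a bounded domain with a standard Gaussian prior is an example.

We normalize by setting
$$v(\nu)=(1-\gamma)V^{\pi_\nu}_\tau(\rho),\quad \eta=\tfrac12(1-\gamma)\sigma^2,\quad R(\nu)=\eta\,\mathrm{KL}(\nu|\nu_0),\quad J=v-R.$$
Let $v^*$ be the supremum of $(1-\gamma)V_\tau^\pi(\rho)$ over all policies.

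The policy gradient flow $(\nu_t)$ is the law of
$$d\theta_t=\Big(\nabla\frac{\delta V_\tau^{\pi_\nu}(\rho)}{\delta\nu}(\nu_t,\theta_t)-\frac{\sigma^2}2\nabla U(\theta_t)\Big)dt+\sigma\,dW_t,\qquad\theta_0\sim\nu_0 .$$
Write $\hat\nu\propto\exp(\eta^{-1}\frac{\delta v}{\delta\nu}(\nu,\cdot))\,\nu_0$. We use the following results of Leahy et al. (2022, Section 2.2). The flow is well posed. The first drift term is affine in $r$. Uniformly over $|r|\le1$, it is bounded and Lipschitz in $\theta$ and in $\nu$ for $W_1$. Maximizers of $J$ satisfy $\nu=\hat\nu$. Finally,
$$J(\nu_t)=J(\nu_0)+\frac{(1-\gamma)\sigma^4}{4}\int_0^t\mathcal I(\nu_s|\hat\nu_s)\,ds.\tag{1}$$

**Definition 2.1.** A design is *globally convergent* if $J(\nu_t)\to\max J$ in every environment. A *bandit at $s$* is an environment in which $\rho=\delta_s$ and $s$ is absorbing. The state $s$ is *$\varepsilon$-solved* if, in every bandit at $s$, every maximizer $\nu$ of $J$ has $v(\nu)\ge v^*-\varepsilon$.

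Global convergence in this sense requires neither a rate nor uniqueness.

**Assumption 2.2.** The design is globally convergent. Either $\tau=0$ or the design is centred.

We also use the following smallness condition, which is automatic when $\tau=0$:
$$\tau\,\|f\|\,\ln\big(e+\|f\|/\sigma\big)\le c.\tag{2}$$

### 2.2. The Number of States That Can Be Solved

**Theorem 2.3** (Iterated-logarithm bound). *Suppose that $\mu(D)\in[\frac14,\frac34]$ for some $D\subset A$. There are $\varepsilon,c,C>0$, depending only on $\gamma$, such that under Assumption 2.2 and (2) at most*
$$\log^*(\|f\|/\sigma)+C$$
*states are $\varepsilon$-solved. If in addition $f$ is continuous in $s$ and $S$ has no isolated points, then no state is $\varepsilon$-solved.*

**Theorem 2.4** (Matching designs). *Let $A=\{0,1\}$, let $\mu$ be uniform, and let $\varepsilon\in(0,1)$. There is an integer $C=C(\gamma,\varepsilon)$ with the following property. Let $s_1,\dots,s_n$ be distinct states, let $\tau\in[0,1]$, and suppose that*

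(i) *$\sigma\le1/\mathrm{tow}(n+C)$, or*

(ii) *$\tau>0$ and $\sigma\le e^{-C/\tau}$.*

*Then there is a centred design with noise $\sigma$ and $\|f\|\le C$ for which every $s_j$ is $\varepsilon$-solved. In every environment, $J$ has a unique maximizer $\nu^*$, and for some $C'<\infty$,*
$$J(\nu^*)-J(\nu)\le C'\,\mathcal I(\nu|\hat\nu)\quad\text{whenever }R(\nu)<\infty.\tag{3}$$
*In case (i), $v(\nu^*)\ge v^*-\varepsilon$ in every environment that stays in $\{s_1,\dots,s_n\}$.*

By (1), the Łojasiewicz inequality (3) makes $J(\nu_t)$ converge exponentially to $\max J$. The two theorems combine as follows.

**Corollary 2.5.** *Let $A=\{0,1\}$, let $\mu$ be uniform and let $S$ be infinite. Take $\varepsilon$ from Theorem 2.3 and the corresponding feature bound from Theorem 2.4. For $\sigma\le\frac12$ and $\tau\le1$, let $n(\sigma,\tau)$ be the supremum of the number of $\varepsilon$-solved states over centred, globally convergent designs with noise $\sigma$ and this feature bound. There are $c,C>0$ depending only on $\gamma$ such that*
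$$|n(\sigma,\tau)-\log^*(1/\sigma)|\le C\ \text{ if }\tau\ln(1/\sigma)\le c,\qquad n(\sigma,\tau)=\infty\ \text{ if }\tau\ln(1/\sigma)\ge C.$$

### 2.3. How Far the Policy Can Move

The next result concerns every $\nu$ with $J(\nu)\ge J(\nu_0)$. This includes the whole flow and all maximizers.

**Theorem 2.6** (Displacement). *There is an absolute constant $K$ with the following property. Let Assumption 2.2 hold, take an environment with $0\le r\le1$, and let $J(\nu)\ge J(\nu_0)$. Consider the inequality*
$$\mathrm{TV}\big(\pi_\nu(\cdot|s),\pi_{\nu_0}(\cdot|s)\big)\le K\sqrt{1-\gamma}.\tag{4}$$

(i) *There are $c,C>0$ depending only on $\gamma$ such that, under (2), inequality (4) fails at no more than $\log^*(\|f\|/\sigma)+C$ states.*

(ii) *Let $f$ be continuous in the state and let $s$ be non-isolated. Then (4) holds at $s$, without (2), if $\tau\|f\|\le\frac14$. It holds for every $\tau\geq 0$ if the environment is a bandit at $s$.*

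**Proposition 2.7.** *Let $A=\{0,1\}$, let $\mu$ be uniform, let $S$ be infinite, and let $\gamma\ge\frac12$ and $\tau\le1$. There are a centred, globally convergent design and an environment with $0\le r\le1$ whose maximizer moves the policy by at least $c\sqrt{1-\gamma}$ at every state. Here $c>0$ is absolute.*

**Remark 2.8.** The proofs of Theorems 2.3 and 2.6 use the dynamics only through Lemma A.1. The conclusion of that lemma also holds if $J$ has a unique maximizer in every environment, because compactness then makes the maximizer continuous in the reward. Both theorems therefore hold, for an arbitrary prior, with uniqueness in place of global convergence.

## 3. Conclusion

Under (2), no choice of network or prior lets a centred design converge in all environments and solve more than an iterated-logarithmic number of states. For two actions, policy entropy of order $1/\ln(1/\sigma)$ removes this limit. With continuous features and long horizons, Theorem 2.6(ii) shows that a limit remains at non-isolated states for every $\tau$.

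The bounds concern exact convergence in all environments. They do not quantify the objective gap when convergence fails, and the hard environments may give some states very small initial mass. They leave room for guarantees that assume structure on $P$ or $\rho$. The priors of Theorem 2.4 establish sharpness and are not proposed for practical use.

## A. Proofs

### A.1. From Convergence to Continuous Selections

Give $\mathcal N=\{R<\infty\}$ the weak topology. The sublevel sets of $R$ are compact. The functions $\pi_\nu(D|s)$ and $\mathrm{KL}(\pi_\nu(\cdot|s)|\mu)\in[0,2\|f\|]$ are continuous in $\nu$.

Call a family $(F_y)_{y\in Y}$ of functions on $\mathcal N$ *trackable* if, for each $\epsilon>0$, there is a continuous map $y\mapsto\nu^y$ with $F_y(\nu^y)\ge\sup F_y-\epsilon$.

**Lemma A.1.** *Let the design be globally convergent and fix $P$ and $\rho$. Let rewards $|r_y|\le1$ depend continuously, in supremum norm, on $y$ in a compact metric space $Y$. Then $(J_y)_{y\in Y}$ is trackable.*

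*Proof.* The drift is Lipschitz in $r$. Synchronous coupling and Grönwall's inequality make $y\mapsto\nu_t^y$ continuous in $W_1$. The formula
$$\mathcal I(\nu|\hat\nu)=\sup_{\xi\in C_c^\infty}\int\big(2\operatorname{div}\xi+2\xi\cdot\nabla\ln\hat\nu-|\xi|^2\big)\,d\nu$$
shows that the integrand in (1) is lower semicontinuous in $y$. By Fatou's lemma, so is $J_y(\nu^y_t)$. Since $\max J_y$ is continuous, the sets $\{y:J_y(\nu_t^y)>\max J_y-\epsilon\}$ are open. They increase with $t$ and cover $Y$, so one of them equals $Y$. ∎

A *system* consists of a penalty $R:\mathcal N\to[0,\infty)$, with compact sublevel sets and minimum zero, and finitely many continuous *gates* $\varphi_j:\mathcal N\to[0,1]$. In statements about systems, $R$ denotes this general penalty. The *width* of a gate at level $c$ is its oscillation on $\{R\le c\}$.

A *chain* is a list of distinct gates $j_1,\dots,j_k$ together with affine *factors* $x_i:[0,1]\to[0,1]$. For affine *payoffs* $g_i:[0,1]\to[-1,1]$, put
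$$X_i=\prod_{l<i}x_l(\varphi_{j_l}),\qquad F_g=\sum_iX_i\,g_i(\varphi_{j_i}).$$
The system is *$(m,b,\zeta)$-tame* if the following hold.

- Each gate has continuous functions $\psi_j^+$ and $\psi_j^-$ within $\zeta$ of $\varphi_j$ and $1-\varphi_j$, respectively.
- Each chain of length at most $m$ has a continuous function $e$ with $|e|\le\zeta$.
- For every such chain, all signs, and all weights $\lambda_0,\lambda_j\ge0$ of total at most $b$, the following family, indexed by $g$, is trackable:
$$\lambda_0(F_g+e)+\sum_{j\notin\text{chain}}\lambda_j\psi_j^\pm-R.\tag{5}$$

Tameness survives decreasing $b$, increasing $\zeta$, deleting a gate, and replacing $\varphi_j$ by $1-\varphi_j$. Dividing $R$ by $c$ divides $b$ by $c$. It also survives *tilting*: if we delete gate $j$ and use the penalty $R-\lambda\psi_j^++\max(\lambda\psi_j^+-R)$, the new system is $(m,b-\lambda,\zeta)$-tame.

Gates come from tests. A *test of depth $\ell$* consists of finitely many states with zero reward, arranged in $\ell$ layers, with a single state in the first layer. At each state a bit is drawn, with a probability that depends on the action. The state and the bit determine a state of the next layer or, in the last layer, an output in $\{0,1\}$. The gate of the test is the probability of output $1$ under $\pi_\nu$. For example, $\pi_\nu(D|s)$ is the gate of a test of depth one.

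**Lemma A.2.** *Under Assumption 2.2, take disjoint tests of depth $\ell$ that leave at least $2m+2$ states unused. There is a continuous $h$ with $0\le h\le2\tau\|f\|$ such that their gates and the penalty $R+h$ form an $(m,b,2\tau\|f\|/b)$-tame system, where $b=(\gamma^\ell/2)^m$.*

*Proof.* Put $\Gamma=\gamma^\ell$. Use absorbing states $o$, $o'$ and $o_{i,a}$, for $i\le m$ and $a\in\{0,1\}$. Give them the rewards $0$, $b/\Gamma$ and $b(2/\Gamma)^ig_i(a)$.

Start in the first test of the chain with probability $\lambda_0/b$, in test $j$ with probability $\lambda_j/b$, and otherwise at $o$. A test outside the chain leads to $o'$ on the output selected by its sign, and to $o$ otherwise. On output $a$, the $i$th test of the chain leads to $o_{i,a}$ with probability $1/2$, to the next test (if any) with probability $x_i(a)/2$, and otherwise to $o$.

The reward part of $v$ is then $\lambda_0F_g$ plus the terms $\lambda_j\varphi_j$ or $\lambda_j(1-\varphi_j)$. The normalized entropy cost from each starting point is continuous, lies in $[0,2\tau\|f\|]$, and does not depend on $g$ or the weights. Let $h$ be the cost from $o$, so that $h(\nu_0)=0$. The differences between $h$ and the other costs, divided by $b$, give the errors in (5). Only the rewards depend on $g$, so Lemma A.1 applies. ∎

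### A.2. A Large Constant Gain

**Lemma A.3** (Mixing). *Fix a chain of length at most $m$ in an $(m,b,\zeta)$-tame system, and let $Y=(X_i\varphi_{j_i})_i$. Given $\nu,\nu'$ and $t\in[0,1]$, put $\bar Y=(1-t)Y(\nu)+tY(\nu')$ and $\bar R=(1-t)R(\nu)+tR(\nu')$. Then some $\nu''$ satisfies*
$$R(\nu'')+b\,|Y(\nu'')-\bar Y|_1\le\bar R+2b\zeta.$$

*Proof.* Track $b(y\cdot Y+e)-R$ to accuracy $\epsilon$ over the cube $|y|_\infty\le1$. Let $\Pi$ be the projection onto this cube. By Brouwer's theorem, $y\mapsto\Pi(y+\bar Y-Y(\nu^y))$ has a fixed point. At that point $y\cdot(\bar Y-Y(\nu^y))=|\bar Y-Y(\nu^y)|_1$. Compare $\nu^y$ with $\nu$ and with $\nu'$, and average. This gives the claim up to $\epsilon$. Let $\epsilon\to0$ and use compactness. ∎

For fixed $w,m,\zeta$, let $\mathsf P(n,u,\Phi,B)$ denote the following statement.

> For every $c>0$, every $(m,Bc,\zeta)$-tame system with at least $n$ gates, all of width at least $u$ at level $c$, has a gate of width at least $w/8$ at level $c/\Phi$.

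**Lemma A.4.** *For all $w\in(0,1]$ and $\Phi\ge1$ there are $m\ge2$, $B$ and $\zeta_0>0$ such that $\mathsf P(m,w,\Phi,B)$ holds for $\zeta\le\zeta_0$.*

*Proof.* **Step 1: a limiting set.** Fix a large $m$ and suppose that no $B,\zeta_0$ work. After rescaling, for each $k\ge1$ there is an $(m,k,k^{-2})$-tame counterexample with $m$ gates and $c=1$. Along a subsequence, the compact sets $\{(\varphi(\nu),h):R(\nu)\le h\le2\}$ have a Hausdorff limit $E$.

The set $E$ contains a point $(p^0,0)$. Every coordinate has oscillation at least $w$ on $\mathcal K=\{p:(p,1)\in E\}$. Moreover,
$$|p-p^0|_\infty\le w/8\quad\text{if }(p,h)\in E\text{ and }h<1/\Phi.\tag{6}$$

Take $(p,h),(q,h')\in E$ with $h,h'\le1$, a number $t\in(0,1)$, and a chain through all coordinates with positive factors. Lemma A.3 gives, in the limit, a point $(p'',(1-t)h+th')\in E$ at which every $X_j\varphi_j$ equals its weighted average. The factors are affine, so by induction along the chain the same holds for every $X_j$. Hence
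$$p_j''=(1-t_j)p_j+t_jq_j,\qquad\frac{t_j}{1-t_j}=\frac t{1-t}\,\frac{X_j(q)}{X_j(p)}.\tag{7}$$
Constant factors show that $\mathcal K$ is convex. Write $\Delta_j=|p_j-q_j|$. We call coordinate $j$ *active* if its factor is $x_j(z)=\frac12+\frac14\operatorname{sgn}(q_j-p_j)(z-p_j)$. In that case $x_j(q_j)/x_j(p_j)=1+\Delta_j/2$. Inactive coordinates get constant factors.

**Step 2: $\mathcal K$ is large in $\ell^1$.** Let $N=64\Phi/w$. We claim that, for $m$ large, some $p\in\mathcal K$ has $|p-p^0|_1>N$. Suppose not, and write $|p|_I=\sum_{j\in I}|p_j-p_j^0|$. Choose $M$ with $\xi:=2N/(M-1)\le w^2/4000$.

Let $I_1,\dots,I_M$ be disjoint, and let $p^i\in\mathcal K$ satisfy $|p^i|_{I_i}\ge a\ge w/2$. We have $\sum_{i\ne l}|p^i|_{I_l}\le MN$. So two of the pairs, say $(p,I)$ and $(q,I')$, satisfy $|p|_{I'}+|q|_I\le\xi$.

Run the chain through $I$ and then $I'$, with only $I$ active. Choose $t$ so that $t_j=\frac12$ on $I'$. For $j\in I$,
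$$\frac{1-t_j}{t_j}\ge1+\frac{T_j}2,\qquad T_j=\sum_{l\in I,\ l\ge j}\Delta_l .$$
Since $\sum_I\Delta_j\ge w/4$, the indices with $T_j\ge w/8$ contribute at least $w/8$ to this sum. On them $\frac12-t_j\ge w/66$. Thus (7) gives
$$|p''|_{I\cup I'}\ge a-2\xi+\sum_{j\in I}\big(\tfrac12-t_j\big)\Delta_j\ge a+\frac{w^2}{1000}.$$
By induction, every set $I$ of $M^i$ coordinates has $\max_{\mathcal K}|p|_I\ge w/2+iw^2/1000$. For large $m$ this exceeds $N$, which proves the claim.

**Step 3: contradiction.** Take $p$ from Step 2, and $q\in\mathcal K$ with $|q_m-p_m^0|\ge w/2$. If $|q-p^0|_1<wN/8$, replace $q$ by $(1-\frac w4)q+\frac w4p$. In either case,
$$|q_m-p^0_m|\ge w/4,\qquad|q-p^0|_1\ge wN/8.$$
Apply (7) to $(p^0,0)$ and $(q,1)$, with $t=1/(2\Phi)$, all coordinates active, and coordinate $m$ last. Then $t_m/(1-t_m)\ge wN/(32\Phi)=2$. So $|p''_m-p^0_m|\ge w/6$ at height $1/(2\Phi)$, contrary to (6). ∎

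### A.3. One More Gate Gives One More Exponential

Put $\omega=w/16$ and $\kappa=10^{-5}\omega^3$.

**Lemma A.5.** *Let $m\ge2$, and suppose that $\mathsf P(n,u,\Phi,B)$ holds with $B\ge1/\omega$ and $\zeta\le1/\Phi$. Let $\Delta\in(0,1]$ satisfy $\kappa\Delta\Phi\ge1$, and put*
$$\Phi'=\tfrac{\Delta}{16}e^{\kappa\Delta\Phi},\qquad B'=88B/\Delta.$$
*Suppose an $(m,B'c,\zeta)$-tame system has at least $n+1$ gates, all of width at least $u'\ge u+\Delta$ at level $c$. Then all its gates have width at least $u'-\Delta$ at level $c/\Phi'$.*

*Proof.* **Step 1: the most expensive gate.** Suppose not. Then there is $c_1\in[c/\Phi',c)$ such that all widths are at least $u'-\Delta$ at level $2c_1$, while some gate $\varphi$ has smaller width at level $c_1$. After replacing $\varphi$ by $1-\varphi$ if necessary,
$$\max_{R\le c}\varphi\ge\max_{R\le c_1}\varphi+\Delta/2.$$

Let $\psi$ be the function $\psi^+$ of this gate. Put $\Psi(\lambda)=\max(\lambda\psi-R)$, choose a maximizer $\nu_{[\lambda]}$, and set $a(\lambda)=\psi(\nu_{[\lambda]})$. Then $\Psi$ is convex and $a$ is a nondecreasing subgradient of it.

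The oscillation of $\psi$ is at most $2$, so $R(\nu_{[\lambda]})\le2\lambda$. Also $a(\lambda)\ge\max_{R\le c}\varphi-\zeta-c/\lambda$. With $\bar\lambda=8c/\Delta$, these bounds and $\zeta\le\kappa\Delta$ give
$$a(\bar\lambda)-a(c_1/2)\ge\Delta/4.\tag{8}$$

**Step 2: a cheap switch.** Fix $\lambda\in[c_1/4,\bar\lambda]$. The tilted penalty $R_\lambda=R-\lambda\psi+\Psi(\lambda)$ is at most $R+2\lambda$. The other gates therefore have width at least $u$ on $\{R_\lambda\le10\lambda\}$. Since $B'c-\lambda\ge10B\lambda$, the hypothesis applies to the tilted system. It gives a gate $\varphi'$ of width at least $2\omega$ on $\{R_\lambda\le10\lambda/\Phi\}$.

Put $\lambda'=(1+\omega/2)\lambda$ and $\nu'=\nu_{[\lambda']}$. Choose $\nu$ with
$$R_\lambda(\nu)\le10\lambda/\Phi,\qquad|\varphi'(\nu)-\varphi'(\nu')|\ge\omega.$$
Let $\bar z$ be the midpoint of $\varphi'(\nu)$ and $\varphi'(\nu')$. Let $\Lambda$ be the affine function that sends these two numbers to $\lambda$ and $\lambda'$. On $[0,1]$ it takes values in $[\lambda/2,3\lambda/2]$.

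**Step 3: moving the switch.** With $\lambda_0=8\lambda/\omega\le B'c$, consider
$$H_y=\Lambda(\varphi')\psi+y\lambda_0(\varphi'-\bar z)-R,\qquad y\in[-1,1].$$
This is within $2\lambda_0/\Phi$ of the family (5) for the chain $(\varphi',\varphi)$ with $x_1=\Lambda/\lambda_0$, $g_1(z)=y(z-\bar z)$ and $g_2(z)=z$. Hence some continuous map $y\mapsto\nu^y$ maximizes $H_y$ up to $5\lambda_0/\Phi$.

We have $H_0(\nu)\ge\Psi(\lambda)-10\lambda/\Phi$ and $H_0(\nu')=\Psi(\lambda')$. Both are at least $-11\lambda/\Phi$, so $\sup H_{\pm1}\ge4\lambda-11\lambda/\Phi$. On the other hand, $H_{\pm1}\le2\lambda$ where $\pm(\varphi'-\bar z)\le0$. Thus $\varphi'(\nu^{-1})<\bar z<\varphi'(\nu^1)$, and $\varphi'(\nu^y)=\bar z$ for some $y$.

For this $y$ we have $H_y(\nu^y)\le\Psi(\frac{\lambda+\lambda'}2)$. Compare with the average of $H_y(\nu)$ and $H_y(\nu')$, in which the terms with $y$ cancel. This gives
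$$\frac{\Psi(\lambda)+\Psi(\lambda')}2-\Psi\Big(\frac{\lambda+\lambda'}2\Big)\le\frac{45\lambda}{\omega\Phi}.$$
Since $a$ is nondecreasing, the left side is at least
$$\frac{\omega\lambda}{16}\Big[a\big((1+\tfrac{3\omega}8)\lambda\big)-a\big((1+\tfrac\omega8)\lambda\big)\Big].$$

**Step 4: summation.** It follows that $a(e^{\omega/8}x)-a(x)\le720/(\omega^2\Phi)$ for all $x\in[c_1/2,\bar\lambda]$. Since $2\bar\lambda/c_1\le e^{\kappa\Delta\Phi}$,
$$a(\bar\lambda)-a(c_1/2)\le\frac{720}{\omega^2\Phi}\Big(1+\frac{8\kappa\Delta\Phi}\omega\Big)<\frac\Delta4.$$
This contradicts (8). ∎

**Proposition A.6.** *For each $w\in(0,\frac14]$ there are $m\geq2$, $B\ge100$ and $\zeta_0>0$ with the following property. Suppose an $(m,b,\zeta)$-tame system with $\zeta\le\zeta_0$ has $m+n+1$ gates, all of width at least $4w$ at level $b/B$. Then all of them have width at least $2w$ at level*
$$b\exp\big(-\kappa w\min\{\mathrm{tow}(n),1/\zeta\}\big).$$

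*Proof.* Define
$$\Delta_k=w2^{-k},\qquad\Phi_k=\tfrac{\Delta_k}{16}e^{\kappa\Delta_k\Phi_{k-1}},\qquad B_k=88B_{k-1}/\Delta_k.$$
The numbers $a_k=\kappa\Delta_{k+1}\Phi_k$ satisfy $a_k=\frac{\kappa w^2}{32}4^{-k}e^{a_{k-1}}$. Take $\Phi_0$ large. Since $(e/2)^5>4$, induction gives $a_k\ge2^{a_{k-1}}\ge a_{k-1}+5$. Therefore $\Phi_k$ increases, $\Phi_k\ge\mathrm{tow}(k)$ and $\Phi_k\ge B_{k+1}/B_k$.

Lemma A.4 supplies $m$, $B_0\ge1/\omega$ and $\zeta_0\le1/\Phi_0$ such that $\mathsf P(m,w,\Phi_0,B_0)$ holds. Put $B=B_1$.

Let $k$ be the first index with $k=n$ or $\Phi_k\ge1/\zeta$. For $i\le k$, Lemma A.5 gives $\mathsf P(m+i,u_i,\Phi_i,B_i)$ inductively, where $u_i=w+\Delta_1+\dots+\Delta_i<2w$.

Apply the same $k$ instances of Lemma A.5 to the given system. The $i$th lowers the level from $b/B_i$ to at most $b/B_{i+1}$ and loses width $\Delta_i$. So all widths are at least $3w$ at level $b/B_{k+1}$. A last application, with $\Delta=w$ and $\Phi=\min(\Phi_k,1/\zeta)$, proves the claim. ∎

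### A.4. Proofs of Theorems 2.3 and 2.6

From now on $R=\eta\,\mathrm{KL}(\cdot|\nu_0)$ again.

**Lemma A.7.** *For $w\in(0,\frac14]$ there are $\varepsilon_1\in(0,1)$ and $c,C>0$, depending only on $\gamma$ and $w$, with the following property. Under Assumption 2.2 and (2), at most $\log^*(\|f\|/\sigma)+C$ states $s$ have a set $D_s$ for which $\pi_\nu(D_s|s)$ has width at least $4w$ at level $\varepsilon_1$.*

*Proof.* Take $m,B$ from Proposition A.6, and put $b=(\gamma/2)^m$ and $\varepsilon_1=b/(2B)$. Suppose there are $3m+3+n$ such states, and use $m+n+1$ of them as tests of depth one. For small $c$, Lemma A.2 and Proposition A.6 apply with $\zeta=2\tau\|f\|/b$. They give a gate $\varphi$ and a measure $\nu$ with
$$|\varphi(\nu)-\varphi(\nu_0)|\ge w,\qquad R(\nu)\le e^{-\kappa w\min\{\mathrm{tow}(n),1/\zeta\}}.$$
Softmax probabilities are $\frac12$-Lipschitz in the supremum norm of the logits. By Pinsker's inequality, $w\le\frac12\|f\|\sqrt{2\,\mathrm{KL}(\nu|\nu_0)}$, so $R(\nu)\ge(1-\gamma)\sigma^2w^2/\|f\|^2$. Hence
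$$\min\{\mathrm{tow}(n),1/\zeta\}\le C(\gamma,w)\ln(e+\|f\|/\sigma).$$
For small $c$, condition (2) makes $1/\zeta$ larger than the right side. The bound therefore applies to $\mathrm{tow}(n)$. ∎

**Proof of Theorem 2.3.** Use Lemma A.7 with $w=\frac18$, put $\varepsilon=\varepsilon_1/12$, and take $c\le\varepsilon/2$. Let $s$ be $\varepsilon$-solved, and consider the bandit at $s$ with reward $12\varepsilon\mathbf 1_D$.

The policy $\mu(\cdot|D)$ shows that $v^*\ge12\varepsilon-\tau\ln4\ge11\varepsilon$. A maximizer $\nu$ of $J$ thus has $\pi_\nu(D|s)\ge\frac56$. Also $R(\nu)\le v(\nu)-v(\nu_0)\le\varepsilon_1$. The same argument applies to $A\setminus D$. So $\pi_\nu(D|s)$ has width at least $\frac23$ at level $\varepsilon_1$, and Lemma A.7 gives the bound.

If $f$ is continuous in the state, the same two measures give width at least $\frac12$ throughout a neighbourhood of $s$. That neighbourhood must be finite, so $s$ is isolated. ∎

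**Proof of Theorem 2.6.** Since $J(\nu)\ge J(\nu_0)\ge0$, we have $R(\nu)\le1$. Take $m,B$ from Proposition A.6 with $w=\frac18$, and define the absolute constants
$$b_*=0.45^m,\qquad\alpha=\frac{b_*}{16B},\qquad K_0=32\ln(1/\alpha),\qquad K=\sqrt{20K_0}.$$
We may assume that $\delta:=K\sqrt{1-\gamma}<1$. Put $\ell=\lceil K_0/\delta^2\rceil$, so that $\Gamma=\gamma^\ell\ge0.9$.

Call $s$ *displaced* if (4) fails there. Then there is $D_s$ such that $u_s(\nu'):=\pi_{\nu'}(D_s|s)-\pi_{\nu_0}(D_s|s)$ satisfies $u_s(\nu)>\delta$. At $s$, draw a bit equal to $1$ with probability $\frac12(1+\mathbf 1_{D_s}(a)-\pi_{\nu_0}(D_s|s))$. Its mean is $\frac12(1+u_s)$.

A *counting test* uses at most $\ell^2$ states to record the time and the number $k$ of ones so far. With threshold $x$, it outputs $1$ if $\hat u:=2k/\ell-1\ge x$ at the end. By Hoeffding's inequality, its gate is at most $\alpha$ if all its states have $u_s\le x-\delta/4$. Its gate is at least $1-\alpha$ if they all have $u_s\ge x+\delta/4$.

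**(i)** Let $\varepsilon_1$ come from Lemma A.7 with $w=1/(8\ell)$. It suffices to find $N=N(\gamma)$ such that any $N$ displaced states include one counted by that lemma. We fix $N'=N'(\gamma)$ below, and take $N$ large enough for the following constructions.

Form $\lceil N'/\alpha\rceil$ disjoint counting tests with threshold $3\delta/4$, and let $\bar\varphi$ be the mean of their gates. Start in a uniformly chosen test. End in an absorbing state with reward $y$ on output $1$ and $-y$ on output $0$, where $y\in[0,1]$. For small $c$, Lemma A.1 gives a continuous path $\nu^y$ that maximizes $2\Gamma y\bar\varphi-R$ up to $\alpha$.

Comparison with $\nu_0$ gives $R(\nu^y)\le2y\bar\varphi(\nu^y)+\alpha$. Comparison with $\nu$ gives $\bar\varphi(\nu^1)\ge\frac13$. Let $\nu'$ be the first point of the path with $\bar\varphi\ge3\alpha$. Then $R(\nu')\le7\alpha$. At least $N'$ states have $u_s(\nu')>\delta/2$, since otherwise $\bar\varphi(\nu')\le2\alpha$.

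Take $N'=\ell^2(m+n+1)$, and form $m+n+1$ counting tests from these states, with threshold $\delta/4$. Their gates are at most $\alpha$ at $\nu_0$ and at least $1-\alpha$ at $\nu'$. For small $c$, Lemma A.2 and Proposition A.6 apply with $b=b_*$. Choose $n$ large and $c$ small, depending only on $\gamma$. Then these gates have width at least $\frac14$ on $\{R\le\varepsilon_1\}$.

By coupling, a change of measure changes a gate by at most $\frac\ell2$ times the largest change in $u_s$. So some $u_s$ has width at least $1/(2\ell)$ at level $\varepsilon_1$, as required.

**(ii)** Put $\tilde R(\nu')=R(\nu')+\tau\,\mathrm{KL}(\pi_{\nu'}(\cdot|s)|\mu)$. Under either hypothesis, $\tilde R(\nu)\le\frac32$. Suppose that $s$ is displaced.

Build a counting test and three absorbing states close to $s$, using the bit rule of $s$ throughout. The final reward is $y_-$ if $\hat u\le\delta/4$, it is $y_+$ if $\hat u\ge3\delta/4$, and it is $-1$ otherwise. Near-maximizers lie in $\{R\le3\}$, where the densities $d\nu'/d\nu_0$ are uniformly integrable. On this set, the policies at the chosen states converge uniformly to the policy at $s$ as the states approach $s$. Up to an arbitrarily small error, we may therefore treat the bits as independent with mean $\frac12(1+u_s)$ and the penalty as $\tilde R$.

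Move $(y_-,y_+)$ along the segments $(1,-1)\to(1,1)\to(-1,1)$. Evaluating at $\nu_0$ or $\nu$ shows that the maximum is always at least $\Gamma(1-2\alpha)-\frac32$. Where $u_s=\delta/2$, the objective is at most $\Gamma(4\alpha-1)$, which is smaller by more than $0.2$. The same upper bound holds on $\{u_s\ge\delta/2\}$ at the start and on $\{u_s\le\delta/2\}$ at the end. A continuous path of near-maximizers must therefore cross $\{u_s=\delta/2\}$ and cannot do so. This contradicts Lemma A.1. ∎

### A.5. A Criterion for the Łojasiewicz Inequality

Let $\chi:\mathbb R\to\mathbb R$ be bounded, smooth and nonconstant, and apply it coordinatewise on $\mathbb R^n$. Let $\mathbb B$ be a closed cube containing its range. Suppose that $v$ is a smooth function of $z(\nu)=\int\chi\,d\nu$. Define
$$\nu_g\propto e^{g\cdot\chi/\eta}\nu_0,\qquad Z(g)=z(\nu_g),\qquad\text{so that}\quad\nabla Z(g)=\eta^{-1}\mathrm{Cov}_{\nu_g}(\chi)\succ0.$$

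**Lemma A.8.** *If $\nabla^2v(z)\prec\nabla Z(\nabla v(z))^{-1}$ on $\mathbb B$, then $J$ has a unique maximizer and (3) holds.*

*Proof.* The map $Z\circ\nabla v$ sends $\mathbb B$ into its interior, so $z-Z(\nabla v(z))$ has Brouwer degree one. By hypothesis its Jacobian determinant is positive. It therefore has exactly one zero $z^*$, and compactness gives $|z-z^*|\le C|z-Z(\nabla v(z))|$.

We have $\hat\nu=\nu_g$ with $g=\nabla v(z(\nu))$. Maximizers exist and satisfy $\nu=\hat\nu$, so the only one is $\nu^*=\nu_{\nabla v(z^*)}$. For $z=z(\nu)$, Pinsker's inequality gives $|z-z^*|^2\le C\,\mathrm{KL}(\nu|\hat\nu)$. Hence
$$J(\nu^*)-J(\nu)=v(z^*)-v(z)-g\cdot(z^*-z)+\eta\,\mathrm{KL}(\nu|\hat\nu)-\eta\,\mathrm{KL}(\nu^*|\hat\nu)\le C\,\mathrm{KL}(\nu|\hat\nu).$$
The measures $\hat\nu$ are uniformly bounded perturbations of a strongly log-concave measure. By the Bakry–Émery and Holley–Stroock theorems, $\mathrm{KL}(\nu|\hat\nu)\le C\,\mathcal I(\nu|\hat\nu)$ with a common constant (Bakry et al., 2014). ∎

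### A.6. Proof of Theorem 2.4

Define constants that depend only on $\gamma$ and $\varepsilon$:
$$T=4+\ln\frac8{\varepsilon(1-\gamma)},\quad G=\frac1{1-\gamma}+T,\quad\varepsilon'=\frac\varepsilon{4(T+1)},\quad A_0=2+\frac{GT}{\varepsilon'}.$$
Let $\chi$ be odd and smooth, equal to the identity on $[-T,T]$, with $|\chi|\le T+1$ and $|\chi'|,|\chi''|\le1$. Take $d=n$ and $f(\theta,s_j,a)=a\chi(\theta_j)$, with $f=0$ at all other states. Then $z_j$ is the logit of $p_j=\pi_\nu(1|s_j)$.

**Step 1: the Hessian of the value.** Let $d_j$ be the normalized discounted occupancy of $s_j$. We omit states with $d_j\equiv0$. Let $Q$ be the regularized action-value function at $z$, and put $\alpha_j=Q(s_j,1)-Q(s_j,0)-\tau z_j$. The performance difference identity reads
$$v(z')-v(z)=\sum_jd_j(z')\big[(p'_j-p_j)\alpha_j-\tau\,\mathrm{KL}(p'_j|p_j)\big].$$
Thus $g=\nabla v(z)$ has $g_j=d_jp_j(1-p_j)\alpha_j$. Since $|Q|\le2/(1-\gamma)$, we get $|g_j|\le Gd_j$ on $\mathbb B_{T+1}$. With $D_j=\partial_u\ln d_j$,
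$$\nabla^2v[u,u]=\sum_jg_j(1-2p_j)u_j^2+2\sum_jg_ju_jD_j-\tau\sum_jd_jp_j(1-p_j)u_j^2.\tag{9}$$

Decompose paths at their visits to $s_i$. This shows that $d_j$ is a ratio of two functions that are affine in $p_i$ and nonnegative on $[0,1]$. The logarithmic derivative of each with respect to $z_i$ lies in $[-p_i,1-p_i]$. Hence $|D_j|\le|u|_1$, and
$$\nabla^2v[u,u]\le3\,|u|_1\,|u\odot g|_1.\tag{10}$$

There is a second bound when $\tau>0$. Take an independent time $N$ with $\mathbb P(N=t)=(1-\gamma)\gamma^t$. Then $D_j$ is the conditional mean, given that the state at time $N$ is $s_j$, of the score accumulated before time $N$. The score is a martingale, so Jensen's inequality gives
$$\sum_jd_jD_j^2\le\frac1{1-\gamma}\sum_jd_jp_j(1-p_j)u_j^2.$$
Young's inequality in (9) now yields
$$\nabla^2v[u,u]\le K'\sum_j|g_j|u_j^2,\qquad K'=1+\frac G{\tau(1-\gamma)}.\tag{11}$$

**Step 2: a potential that dominates (10).** Let $\mathsf N(x)=\max_I|\sum_{j\in I}x_j|$. This norm satisfies
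$$\mathsf N(x)\le|x|_1\le2\,\mathsf N(x),\qquad\mathsf N(x)\le\mathsf N(x_{-j})+\Big|\sum_lx_l\Big|,$$
where $x_{-j}$ omits coordinate $j$. Put $M=1000$, $W_0=0$ and $L_0=A_0$. On $\mathbb R^k$ define
$$W_k(z)=\sum_{j=1}^k\sum_\pm\exp\big(\pm K_kz_j+MW_{k-1}(z_{-j})\big),\qquad K_k=(ML_{k-1})^2.$$
Here $L_k\ge\max(k+1,A_0)$ bounds $W_k$ and its partial derivatives up to order three on $[-T,T]^k$.

We may take $L_k=\exp(C_TL_{k-1}^2)$ with $C_T$ large. Then $x_k=4C_TL_k^2$ satisfies $x_k=4C_Te^{x_{k-1}/2}\le2^{x_{k-1}}$. Hence $L_n^{13}\le\mathrm{tow}(n+C)$.

We claim that on $[-T,T]^k$,
$$\nabla^2W_k[u,u]\ge12\,|u|_1\,\mathsf N(u\odot\nabla W_k)+|u|_1^2.\tag{12}$$
We argue by induction on $k$. Fix one summand $e^E$, and write $L=L_{k-1}$, $a=|u_{-j}|_1$, $b=|u_j|$ and $\xi=\nabla E\cdot u$. Put $N'=\mathsf N(u_{-j}\odot\nabla W_{k-1})\le La$. Then
$$\mathsf N(u\odot\nabla E)\le|\xi|+MN',\qquad e^{-E}\nabla^2(e^E)[u,u]\ge\xi^2+12aMN'+Ma^2.$$
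Moreover $K_kb\le|\xi|+MLa$, so $MLab\le a|\xi|+a^2$ and $a+b\le2a+|\xi|/M$. Therefore
$$12(a+b)|\xi|+12bMN'+(a+b)^2\le36a|\xi|+20a^2+\tfrac12\xi^2\le\xi^2+Ma^2.$$
So each summand satisfies (12) with the last term multiplied by $e^E$. Summing proves (12), because $W_k\ge1$.

The function $W=W_n$, with $L=L_n$, has the following properties.

> **(W)** $W$ is positive, even and smooth, and $\nabla^2W\succeq I$ on $\mathbb B_T$. The number $L\ge\max(n,A_0)$ bounds $W$ and its partial derivatives up to order three there. On $\partial\mathbb B_{T-2}$ we have $W\ge A_0w_0$, where $w_0=\max_{\mathbb B_{T-3}}W$.

The last property holds because $W/w_0\ge e^{K_n-ML_{n-1}}/(2n)\ge A_0$ on $\partial\mathbb B_{T-2}$.

**Step 3: from a potential to a prior.** Let $W$ be any function satisfying (W). Suppose that $\eta\le L^{-13}$, and put $\lambda=\varepsilon'/w_0\ge L^{-2}$.

We first modify $W$ to make its Hessian bounded. Choose a smooth even function $q(z)=\sum_jq_0(z_j)$ such that:

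- $q_0''$ is bounded, at least $1$, and at least $1+G/\lambda$ outside $(-T,T)$;
- $q<W-1$ on $\mathbb B_{T-1}$, and $q>W+1$ near $\partial\mathbb B_T$.

Let $\vartheta$ be smooth and convex, with $\vartheta(x)=|x|$ for $|x|\ge1$. Put $\tilde W=\frac12(W+q+\vartheta(W-q))$ on $\mathbb B_T$, and $\tilde W=q$ elsewhere. Then $\nabla^2\tilde W\succeq I$, and $\tilde W=W$ on $\mathbb B_{T-1}$. The potential $U=\lambda\tilde W/\eta+\text{const}$ gives a centred design.

Let $|g|_1\le G$. Then $\nu_g\propto e^{-H_g/\eta}$, where $H_g=\lambda\tilde W-g\cdot\chi$ is $\lambda$-strongly convex. By (W), $H_g>H_g(0)$ on $\partial\mathbb B_{T-2}$. Its minimizer $z_g$ therefore lies in $\mathbb B_{T-2}$, and $g=\lambda\nabla W(z_g)$. Integration by parts gives
$$\mathbb E_{\nu_g}|\theta-z_g|^2\le n\eta/\lambda\le L^{-10}.$$

The inequality of Brascamp & Lieb (1976) states that $\mathrm{Var}(F)\le\mathbb E[\nabla F^\top(\nabla^2H)^{-1}\nabla F]$ under a density proportional to $e^{-H}$ with $\nabla^2H\succ0$. It yields
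$$\nabla Z(g)\preceq\mathbb E_{\nu_g}\big[\nabla\chi\,(\nabla^2H_g)^{-1}\nabla\chi\big].$$
The integrand lies between $0$ and $\lambda^{-1}I$. Within distance $1$ of $z_g$ it equals $(\lambda\nabla^2W)^{-1}$ and is $\lambda^{-1}L^3$-Lipschitz. Its mean thus differs from its value at $z_g$ by at most $\lambda^{-1}L^{-2}$. Since $\nabla^2W\preceq L^2I$, we obtain
$$\nabla Z(g)^{-1}\succeq\tfrac\lambda2\nabla^2W(z_g),\qquad|Z(g)-z_g|\le L^{-5}.\tag{13}$$

**Step 4: convergence.** In case (i), use $W=W_n$. The assumption on $\sigma$ gives $\eta\le L_n^{-13}$. For $g=\nabla v(z)$ and $u\ne0$, inequalities (10), (12) and (13) give
$$\nabla^2v[u,u]\le6\,|u|_1\,\mathsf N(u\odot g)<\tfrac\lambda2\nabla^2W(z_g)[u,u]\le\nabla Z(g)^{-1}[u,u].$$

In case (ii), apply Step 3 in dimension one to $W(z)=\cosh(K''z)$, where $K''=2K'+\ln(2A_0)$. Property (W) holds with $L=e^{C(\gamma,\varepsilon)/\tau}$. Take the product of $n$ copies of the resulting prior. By (13), $\nabla Z(g)^{-1}$ is diagonal with entries larger than $K''|g_j|/2$, so it strictly dominates (11).

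In both cases Lemma A.8 gives uniqueness and (3).

**Step 5: accuracy.** In case (i), take an environment that stays in $\{s_1,\dots,s_n\}$. Clip the logits of an optimal policy to obtain $z\in\mathbb B_{T-4}$. Clipping changes probabilities by at most $e^{4-T}$ and does not increase the entropy cost at any state. The optimal action values are bounded by $1/(1-\gamma)$. The performance difference identity therefore gives $v(z)\ge v^*-\varepsilon/4$.

Put $g=\lambda\nabla W(z)$. Convexity and positivity of $W$ give $|\nabla W(z)|_1\le w_0$, so $|g|_1\le\varepsilon'$. Bounding relative entropy by its symmetrization,
$$R(\nu_g)\le g\cdot(Z(g)-Z(0))\le\varepsilon/4.$$
By (13), $v(Z(g))\ge v(z)-GL^{-5}\ge v(z)-\varepsilon/4$. Hence
$$v(\nu^*)\ge J(\nu^*)\ge J(\nu_g)\ge v^*-\varepsilon.$$
In case (ii), the same argument applies to a bandit at $s_j$, tilting only coordinate $j$. ∎

### A.7. Proof of Proposition 2.7

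Take $d=1$, $f(\theta,s,a)=a\tanh\theta$, a standard Gaussian prior and $\eta=1/(1-\gamma)$. All states share one logit $z\in[-1,1]$.

Let $N$ be the geometric time above, and let $\mathsf S$ be the score of the first $N+1$ actions. The reward part of $v$ has second derivative
$$\mathbb E\big[r(s_N,a_N)\big(\mathsf S^2-(N+1)p(1-p)\big)\big],$$
which is at most $\eta/2$ in absolute value. The entropy part contributes at most $\frac14$. Thus $|v''|<\eta\le1/Z'$, and Lemma A.8 gives global convergence. Moreover $Z\circ v'$ is $1$-Lipschitz, so $|z^*|\ge\frac12|Z(v'(0))|$.

Use a test that outputs the majority of its $\ell$ actions, where $\ell$ is the least odd integer that is at least $\eta$. Follow it by an absorbing state whose reward equals the output. Then
$$v'(0)=\frac{\gamma^\ell\ell}{2^{\ell+1}}\binom{\ell-1}{(\ell-1)/2}\ge c\sqrt\eta.$$
The function $Z$ is increasing, and $Z(g)\ge cg/\eta$ for $0\le g\le\eta$. Hence $|z^*|\ge c\sqrt{1-\gamma}$, and the policy moves by this order at every state. ∎
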